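\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Coding Functions for $t$-wise Message Sharing over All Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers one-shot, zero-error full message exchange through a relay. The uplink adds the users' inputs in an abelian group of order $q$, and each message symbol is known to at most $t$ users. A function decoded by the relay is optimal if its length meets the cut-set bound. Ong, Johnson, and Kellett constructed such a function for $t=2$, and it works over every alphabet. We show that, for every $t$, optimal functions exist over all alphabets of size $q\ge q_0(t)$, prime powers or not. The threshold depends on neither the number of users nor the message lengths. For $t=3$ we find all the exceptions: they occur only for $q=2$ and $q=6$, and they come from one configuration of six users. This follows from an analogue of Brooks' theorem, which determines when a linear optimal function exists over a field of order $q\ge t-1$.
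\end{abstract}

\section{Introduction}

In the multi-way relay channel, several users exchange messages through one relay. With functional-decode-forward coding, the relay decodes a function of the messages and broadcasts it, and each user recovers the messages from this function and from what it already knows. The function cannot be shorter than the number of symbols that the least informed user lacks.

Ong, Johnson, and Kellett~\cite{ojk} attained this length, for any number of users and any message lengths, when each symbol is known to at most two users. They worked over a finite field, but their scheme only adds and subtracts message symbols. It is therefore optimal, symbol for symbol, over an alphabet of any size.

We ask what remains of this property when a symbol may be known to $t$ users. \emph{Which alphabets admit an optimal function for every pattern of $t$-wise sharing?} We show that all but finitely many alphabet sizes do, for each $t$, and that the exceptions for $t=3$ are exactly $2$ and $6$. Capacity is not at issue here, since coding over many copies of a pattern allows the symbols to be grouped into a large field.

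\subsection{A Challenge: To Keep the Alphabet Fixed as the Messages Grow}

Let $k$ be the number of symbols known to the least informed user. An optimal function amounts to a code with $q^k$ words in which each user's set of coordinates determines the word. Gonen, Haviv, Langberg, and Sprintson~\cite{ghls} studied these objects as erasure codes with restricted decoding sets. Two general constructions are available.

The first is linear. A greedy choice of coding vectors succeeds over any field with at least as many elements as there are users~\cite{jaggi,sung}. With $t$-wise sharing each vector has only $t$ subspaces to avoid, so the same argument works for fields of order $q\ge t$. The greedy step can fail when there are $q+1$ subspaces~\cite{sung}. Products of linear codes cover further alphabets, but they can fail for every $q\equiv 2\pmod 4$.

The second colours the symbols so that no user sees a colour twice, and then applies a maximum distance separable (MDS) code of dimension $k$ to the colours~\cite{ghls}. MDS codes with fixed parameters exist over all large alphabets~\cite{ces,blanchard,keevash}, so this handles any \emph{fixed} pattern for large $q$. However, it needs $q>k$ as soon as there are $k+2$ colours.

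The Appendix exhibits both limitations. The difficult case is thus a fixed $q$ that has a small prime factor, with $k$ far larger than $q$. Nonlinear coding is then unavoidable in general, while nontrivial MDS codes exist only in bounded dimension. We use a linear code with many short nonlinear corrections. Each correction serves a few users whose knowledge is nearly identical, and every other user that encounters it can compute it and remove it.

The case $k=2$ is known to be tied to graph colouring~\cite{lehman} and to orthogonal Latin squares. In particular, Dougherty, Freiling, and Zeger~\cite{dfz} gave a multicast network that is solvable exactly when $q\notin\{2,6\}$. Their network corresponds to a pattern of three-wise sharing. We prove that it is the only obstruction among all such patterns.

\section{Main Results}

\subsection{Channel Model}

There are $L\ge2$ users and one relay. The alphabet $Q$ is an abelian group of order $q\ge2$. In each uplink use, every user sends an element of $Q$ and the relay receives the sum. The relay broadcasts what it has received, and both links are noiseless. (Over a noisy finite-field uplink, linear channel codes deliver the same sums reliably~\cite[Lemma~1]{ojk}.)

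The message symbols are $W_v\in Q$, for $v$ in a finite set $V$. User $a$ knows the symbols indexed by $S_a\subseteq V$ and wants all the others. We call $(S_1,\dots,S_L)$ a \emph{pattern}. It has \emph{$t$-wise sharing} if every $v$ lies in at least one and at most $t$ of the sets. Put
\[
k\triangleq\min_a |S_a|.
\]

A \emph{coding function} of length $n$ is a map $\boldsymbol f:Q^V\to Q^n$ of the form
\[
\boldsymbol f=\sum_{a=1}^L \boldsymbol f_a\big((W_v)_{v\in S_a}\big)
\]
such that, for each $a$, the value of $\boldsymbol f$ and the symbols $(W_v)_{v\in S_a}$ determine all the symbols. A user with $k$ symbols must distinguish $q^{|V|-k}$ possibilities, so $n\ge|V|-k$. The function is \emph{optimal} if $n=|V|-k$.

\subsection{Results}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $t\ge1$ there is a number $q_0(t)$ such that every pattern with $t$-wise sharing has an optimal coding function over every abelian group of order $q\ge q_0(t)$.
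\end{theorem}

The same construction removes the condition on $q$ when no two users have nearly the same knowledge.

\begin{theorem}\label{thm:far}
Consider a pattern with $t$-wise sharing in which every user knows exactly $k$ symbols and $|S_a\setminus S_b|\ge10^4t^3$ for all $a\ne b$. It has a linear optimal coding function over every finite field, and an optimal coding function over every finite abelian group.
\end{theorem}

The remaining results are exact. We say that a pattern has an \emph{$m$-clique} if $k=2$ and there are $m$ symbols, each pair of which equals $S_a$ for some user $a$.

\begin{theorem}\label{thm:brooks}
Let $F$ be a finite field of order $q\ge t-1$. A pattern with $t$-wise sharing has a linear optimal coding function over $F$ if and only if it has no $(q+2)$-clique.
\end{theorem}

\begin{corollary}\label{cor:three}
Let $t\ge3$, and let $q$ be a product of prime powers that are each at least $t-1$. A pattern with $t$-wise sharing has no optimal coding function over a group of order $q$ if and only if it has a $(t+1)$-clique and there do not exist $t-1$ mutually orthogonal Latin squares of order $q$.

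In particular, for $t=3$ and any $q\ge2$, an optimal coding function exists unless $q\in\{2,6\}$ and the pattern has a $4$-clique, in which case none exists.
\end{corollary}

Section~\ref{sec:construction} gives the construction. We use it in Section~\ref{sec:main} to prove Theorems~\ref{thm:main} and~\ref{thm:far}. Theorem~\ref{thm:brooks} and Corollary~\ref{cor:three} are proved in Section~\ref{sec:brooks}.

\section{The Construction of Optimal Coding Functions for $t$-wise Message Sharing}\label{sec:construction}

\subsection{Constructing the Function $\boldsymbol f$ from a Labelling}

A \emph{labelling} consists of a set $\Omega$ of size $q^k$ and maps $g_v:\Omega\to Q$, $v\in V$, such that $\omega\mapsto(g_v(\omega))_{v\in S_a}$ is injective for every user $a$. It is \emph{linear} if $Q$ is a field, $\Omega=Q^k$, and the $g_v$ are linear forms.

\begin{proposition}\label{prop:label}
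An optimal coding function exists if and only if a labelling exists. The same holds for linear functions and linear labellings.
\end{proposition}

\begin{IEEEproof}
Suppose that $|S_1|=k$. Given a labelling, user~1 computes the unique $\omega$ with $g_v(\omega)=W_v$ for all $v\in S_1$. Let
\[
\boldsymbol f=\big(W_v-g_v(\omega)\big)_{v\notin S_1}.
\]
In the channel use indexed by $v$, user~1 sends $-g_v(\omega)$, one user that knows $W_v$ sends it, and the others send zero. From $\boldsymbol f$ and its own symbols, user $a$ obtains $g_v(\omega)$ for all $v\in S_a$. This gives it $\omega$, and then every $W_v$.

Conversely, let $\Omega$ be a largest fibre of an optimal $\boldsymbol f$, and take the kernel if $\boldsymbol f$ is linear. Then $|\Omega|\ge q^k$. The projection to the coordinates in any $S_a$ is injective on $\Omega$. So $|\Omega|=q^k$, and the coordinate maps form a labelling.
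\end{IEEEproof}

Existence therefore depends on $Q$ only through $q$. Also, the Cartesian product of labellings for sizes $q$ and $q'$ is a labelling for size $qq'$.

To construct a labelling, we may replace each $S_a$ by a $k$-subset, discard repeated sets, and ignore symbols that lie in no set. We call this \emph{trimming}. In the rest of this section, every $S_a$ has size $k$.

An \emph{$(n,m)$ MDS code} over $Q$, where $1\le m\le n$, is a set of $q^m$ words of $Q^n$ in which any $m$ coordinates determine the word. Prescribing any $j\le m$ coordinates leaves exactly $q^{m-j}$ words. Short messages are handled by the colouring argument of~\cite{ghls}.

\begin{lemma}\label{lem:colour}
If $k\ge1$ and a $(t(k-1)+1,\,k)$ MDS code over $Q$ exists, then a labelling exists.
\end{lemma}

\begin{IEEEproof}
After trimming, each symbol shares a set with at most $t(k-1)$ others. Colour the symbols greedily with $t(k-1)+1$ colours so that no set repeats a colour. Let $\Omega$ be the code, and let $g_v$ be the coordinate indexed by the colour of $v$.
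\end{IEEEproof}

\subsection{Grouping the Users}

For a nonempty set $B$ of users, define
\[
C_B\triangleq\bigcap_{a\in B}S_a,\qquad P_B\triangleq\Big(\bigcup_{a\in B}S_a\Big)\setminus C_B .
\]
Fix integers $z\ge s\ge2$ with
\begin{equation}\label{eq:sz}
2^s\ge(5tz)^4 .
\end{equation}
A \emph{layout} consists of a partition of the users into \emph{clusters}, a partition of each cluster into \emph{subclusters}, a set $X\subseteq V$, and, for each cluster $A$, a set
\[
Z_A\subseteq X\cap C_A,\qquad s\le|Z_A|\le z .
\]
We require the following for every subcluster $B$ of every cluster $A$:
\begin{itemize}
\item[(L1)] $|S_a\cap X|\le5z$ for every user $a$;
\item[(L2)] $|P_B|\le|Z_A|-s$;
\item[(L3)] $|C_B\setminus S_a|\ge2t|Z_A|$ for every $a\in A\setminus B$;
\item[(L4)] $|C_B\setminus S_a|\ge11tz^2$ for every $a\notin A$.
\end{itemize}
The symbols in $Z_A$ will carry the nonlinear corrections for the subclusters of $A$. The sets $Z_A$ of different clusters may overlap. Since $Z_A$ is nonempty, a cluster has at most $t$ users. Layouts are constructed in Section~\ref{sec:main}; for now, suppose that one is given.

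A \emph{neighbour} of a subcluster $B\subseteq A$ is a user $a\notin B$ with $S_a\cap Z_A\ne\emptyset$. There are at most $tz$ neighbours, and they include all of $A\setminus B$. For a neighbour $a$, put
\[
T_{B,a}\triangleq\begin{cases}S_a\setminus Z_A,& a\in A,\\ S_a\setminus X,& a\notin A.\end{cases}
\]
We also put
\[
U_B\triangleq(C_B\setminus Z_A)\cup P_B .
\]
Given linear forms $(\ell_v)_{v\in V}$, let $N(T)$ denote the common kernel of the forms indexed by $T\subseteq V$, and let $N_B\triangleq N(C_B\setminus Z_A)$.

\begin{proposition}\label{prop:forms}
For every layout and every finite field $F$, there are linear forms $(\ell_v)_{v\in V}$ on $F^k$ such that, for every subcluster $B$,
\begin{itemize}
\item[(i)] the forms indexed by $U_B$ are linearly independent, and
\item[(ii)] some linear map $\pi_B:F^k\to N_B$ is the identity on $N_B$ and vanishes on $N(T_{B,a})$ for every neighbour $a$ of $B$.
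\end{itemize}
\end{proposition}

We prove this in Section~\ref{sec:forms}.

\subsection{Constructing the Labelling}

Identify $Q$ with a product of finite fields, and let $\Omega=Q^k$. Apply Proposition~\ref{prop:forms} to each field, with the same layout, and take products. This gives additive maps $\ell_v:\Omega\to Q$ and $\pi_B:\Omega\to N_B$, and (ii) still holds for them.

Consider a subcluster $B\subseteq A$, and put
\[
m_B\triangleq k-|C_B|+|Z_A| .
\]
Each user in $B$ knows exactly $m_B$ of the symbols in $P_B\cup Z_A$. Together with (L2), this gives
\[
|P_B|\le m_B\le|P_B\cup Z_A|\le2z .
\]
Suppose that $M_B$ is an MDS code over $Q$ of dimension $m_B$, with coordinates indexed by $P_B\cup Z_A$.

By (i), $|N_B|=q^{m_B}$, and $(\ell_v)_{v\in P_B}$ maps $N_B$ onto $Q^{P_B}$ with fibres of size $q^{m_B-|P_B|}$. The projection of $M_B$ to $Q^{P_B}$ has fibres of the same size. Matching the fibres, we obtain a bijection $\gamma_B:N_B\to M_B$ whose coordinates satisfy
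\begin{equation}\label{eq:match}
\gamma_{B,v}(x)=\ell_v(x)\qquad\text{for }v\in P_B,\ x\in N_B .
\end{equation}
For $v\in Z_A$, define the \emph{correction}
\[
h_{B,v}(\omega)\triangleq\gamma_{B,v}(\pi_B\omega)-\ell_v(\pi_B\omega).
\]
Finally, let
\begin{equation}\label{eq:g}
g_v\triangleq\ell_v+\sum_{A:\,v\in Z_A}\ \sum_{B\subseteq A}h_{B,v},
\end{equation}
where $A$ runs over clusters and $B$ over the subclusters of $A$.

\subsection{Each User Can Decode}

\begin{proposition}\label{prop:decode}
The maps \eqref{eq:g} form a labelling.
\end{proposition}

\begin{IEEEproof}
Let user $a$ lie in subcluster $B$ of cluster $A$. Suppose that $g_v(\omega)=g_v(\omega')$ for all $v\in S_a$, and put $\eta=\omega-\omega'$. We show that $\eta=0$.

\emph{Step 1: removing the other clusters.} Symbols outside $X$ carry no correction, so $\eta\in N(S_a\setminus X)$. Let $B'$ be a subcluster of a cluster $A'\ne A$ with $Z_{A'}\cap S_a\ne\emptyset$. Then $a$ is a neighbour of $B'$, and (ii) gives $\pi_{B'}\eta=0$. Hence each correction of $B'$ takes the same value at $\omega$ and $\omega'$.

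\emph{Step 2: removing the other subclusters.} A symbol in $S_a\setminus Z_A$ carries only corrections treated in Step~1. Therefore
\begin{equation}\label{eq:step2}
\eta\in N(S_a\setminus Z_A)\subseteq N_B .
\end{equation}
By (ii), $\pi_{B'}\eta=0$ also for every subcluster $B'\ne B$ of $A$.

\emph{Step 3: using the MDS code.} Let $x=\pi_B\omega$ and $x'=\pi_B\omega'$. By \eqref{eq:step2}, $x-x'=\eta$. For $v\in Z_A$, Steps 1 and 2 give
\begin{align*}
0&=\ell_v(\eta)+h_{B,v}(\omega)-h_{B,v}(\omega')\\
 &=\gamma_{B,v}(x)-\gamma_{B,v}(x').
\end{align*}
For $v\in S_a\cap P_B$, \eqref{eq:match} and \eqref{eq:step2} give
\[
\gamma_{B,v}(x)-\gamma_{B,v}(x')=\ell_v(\eta)=0 .
\]
The words $\gamma_B(x)$ and $\gamma_B(x')$ thus agree in $m_B$ coordinates. So they are equal, and $\eta=x-x'=0$.
\end{IEEEproof}

\subsection{Choosing the Linear Forms}\label{sec:forms}

We choose the forms at random. A bad event may involve about $k$ of them, so the usual dependency graph has unbounded degree. However, each bad event is unlikely because of a bounded set of forms, whatever the others are. The standard proof of the local lemma of Erd\H{o}s and Lov\'asz~\cite{el} covers this situation, and we include it.

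\begin{lemma}\label{lem:lll}
Consider finitely many independent random variables with finite ranges, and finitely many events $E_i$. Suppose that $E_i$ is determined by a set $D_i$ of the variables, and that $Y_i\subseteq D_i$ is nonempty. Suppose also that $E_i$ has probability at most $p_i$ conditionally on any values of the variables outside $Y_i$. If
\[
\sum_{j:\,D_j\cap Y_i\ne\emptyset}p_j\le\frac14\qquad\text{for all }i,
\]
then with positive probability no $E_i$ occurs.
\end{lemma}

\begin{IEEEproof}
Let $G_J$ be the event that no $E_j$ with $j\in J$ occurs. We show by induction on $|J|$ that $\Pr\{G_J\}>0$ and that $\Pr\{E_i\mid G_J\}\le2p_i$ for all $i$. Positivity follows from the induction hypothesis, since every $p_j\le1/4$. Let $J_1=\{j\in J:D_j\cap Y_i\ne\emptyset\}$ and $J_2=J\setminus J_1$. The event $G_{J_2}$ is determined by variables outside $Y_i$. Hence
\[
\Pr\{E_i\mid G_J\}\le\frac{\Pr\{E_i\mid G_{J_2}\}}{\Pr\{G_{J_1}\mid G_{J_2}\}}
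\le\frac{p_i}{1-\sum_{j\in J_1}2p_j},
\]
which is at most $2p_i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:forms}]
Choose the $\ell_v$ independently and uniformly. Each subcluster $B\subseteq A$ contributes two kinds of bad events.

\emph{1) Events for (i).} List $U_B$ as $u_1,\dots,u_h$. By (L2), $h\le k-s$. The $i$th event is that $\ell_{u_i}$ lies in the span of $\ell_{u_1},\dots,\ell_{u_{i-1}}$. We take $Y=\{u_i\}$ and $p=2^{i-1-k}$. These $h$ bounds sum to less than $2^{-s}$.

\emph{2) An event for (ii).} If $B$ has no neighbours, any projection onto $N_B$ satisfies (ii). Otherwise, list the sets $T_{B,a}$ as $T_1,\dots,T_r$, with the neighbours inside $A$ first. Put $T_0=C_B\setminus Z_A$ and $\delta_j=k-|T_j|$ for $j\ge1$.

For a neighbour inside $A$ we have $\delta_j=|Z_A|$. For a neighbour $a$ in another cluster $A'$ we have $\delta_j=|S_a\cap X|\ge|Z_{A'}|$. Thus $s\le\delta_j\le5z$. Moreover,
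\[
|T_0\setminus T_j|\ge2(\delta_1+\dots+\delta_j).
\]
For neighbours inside $A$, of which there are fewer than $t$, this follows from (L3). For the others, (L4) makes the left side at least $11tz^2-z$, while the right side is at most $10tz^2$.

Choose $Y_j\subseteq T_0\setminus T_j$ of size $2(\delta_1+\dots+\delta_j)$, and let $Y=Y_1\cup\dots\cup Y_r$. Then $|Y|\le10t^2z^3$. Let $E_B$ be the event that the forms indexed by $T_j\setminus Y$ are independent for each $j\ge1$, and yet
\begin{equation}\label{eq:bad}
N_B\cap\big(N(T_1)+\dots+N(T_r)\big)\ne\{0\}.
\end{equation}
We claim that $E_B$ has probability at most $2^{1-s}$, given any forms outside $Y$.

Fix those forms. We may assume that they satisfy the independence conditions in $E_B$, so that
\[
\dim N(T_j\setminus Y)=\delta_j+|T_j\cap Y| .
\]
If \eqref{eq:bad} holds, write a nonzero vector of the intersection as $\eta=\sum_{i\in I}\eta_i$, with $\eta_i\in N(T_i)$ and $|I|$ as small as possible. The $\eta_i$ are linearly independent, since a linear relation could be used to eliminate one of them.

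Now fix a nonempty $I\subseteq\{1,\dots,r\}$ with largest element $j$, and put $\sigma=\sum_{i\in I}|T_i\cap Y|$. There are at most $|F|^{\sigma+\delta_1+\dots+\delta_j}$ linearly independent tuples $(\eta_i)_{i\in I}$ with $\eta_i\in N(T_i\setminus Y)$. For such a tuple to witness \eqref{eq:bad}, each $\ell_u$ with $u\in Y$ must vanish on the $\eta_i$ with $u\in T_i$. It must also vanish on $\eta$, because $Y\subseteq T_0$. If $u\in Y_j$, then $u\notin T_j$, so $\eta$ is linearly independent of those $\eta_i$. The tuple is therefore a witness with probability at most $|F|^{-\sigma-|Y_j|}$.

The set $I$ thus contributes at most $|F|^{-(\delta_1+\dots+\delta_j)}\le2^{-js}$. There are $2^{j-1}$ sets with largest element $j$, and
\[
\sum_{j\ge1}2^{j-1-js}\le2^{1-s}.
\]
This proves the claim.

\emph{3) Avoiding all the events.} Fix $v\in V$. It lies in at most $t$ sets $U_B$. So the bounds for the events of the first kind that involve $\ell_v$ sum to at most $t2^{-s}$.

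If $E_B$ involves $\ell_v$, where $B\subseteq A$, then some user $a$ knows both $v$ and an element $x$ of $Z_A$. There are at most $t$ choices for $a$, and then at most $5z$ for $x$ by (L1). There are then at most $t$ choices for $B$, since all members of $B$ know $x$. Hence the bounds for all events involving $\ell_v$ sum to at most
\[
t2^{-s}+5t^2z\,2^{1-s}\le11t^2z\,2^{-s}.
\]
Every event has $|Y|\le10t^2z^3$, and $110t^4z^4\,2^{-s}<1/4$ by \eqref{eq:sz}. By Lemma~\ref{lem:lll}, some choice of forms avoids all the events.

For this choice, (i) holds. Each $T_{B,a}$ is contained in $U_{B'}$, where $B'$ is the subcluster of $a$, so its forms are independent. As $E_B$ does not occur, the intersection in \eqref{eq:bad} is zero. This gives the map $\pi_B$ in (ii).
\end{IEEEproof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:far}}\label{sec:main}

We quote two results. The first is the rounding theorem of Beck and Fiala~\cite{bf}.

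\begin{lemma}\label{lem:bf}
Suppose that each element of $V$ lies in at most $\Delta$ members of a family of subsets of $V$, and let $0\le p\le1$. Then there is a set $X\subseteq V$ such that $\big||X\cap S|-p|S|\big|\le\Delta$ for every member $S$.
\end{lemma}

\begin{lemma}\label{lem:mds}
For fixed $1\le m\le n$, an $(n,m)$ MDS code exists over every sufficiently large alphabet.
\end{lemma}

For $m=2$, Lemma~\ref{lem:mds} is the theorem of Chowla, Erd\H{o}s, and Straus~\cite{ces}. The general case goes back to Blanchard's work on orthogonal arrays (see~\cite{blanchard}). It follows from~\cite[Thm.~1.7]{keevash}, applied to decompose the complete $n$-partite $m$-uniform hypergraph with parts of size $q$ into complete $m$-uniform hypergraphs with one vertex in each part.

\subsection{Proof of Theorem~\ref{thm:main}}

For an integer $s\ge2$, put
\[
\rho_j=s(5t^2)^j,\qquad z=2t\rho_{t-1},\qquad D=12tz^2 .
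\]
Since $z$ is linear in $s$, we can fix $s$, depending only on $t$, so that \eqref{eq:sz} holds. Note that $\rho_t\le D$. By Lemma~\ref{lem:mds}, there is a $q_0(t)$ such that $(n,m)$ MDS codes exist for all $m\le n\le2t^2D$ and all $q\ge q_0(t)$.

Trim the pattern. The case $k=0$ is trivial, and Lemma~\ref{lem:colour} covers $1\le k<2tD$. So let $k\ge2tD$. The codes $M_B$ have length at most $2z$, and hence they exist. By Propositions~\ref{prop:label} and~\ref{prop:decode}, it remains to construct a layout.

\subsection*{1) The clusters}

Let $d(a,b)=|S_a\setminus S_b|$, which is symmetric. For $\rho\le D$, a \emph{$\rho$-class} is a connected component of the graph that joins users $a$ and $b$ when $d(a,b)\le\rho$.

List a $\rho$-class $B$ so that each member after the first is joined to an earlier one. Each new member removes at most $\rho$ symbols from the intersection of the sets listed so far, and adds at most $\rho$ to their union. If there were $t+1$ members, the first $t+1$ would share at least $k-t\rho>0$ symbols, which is impossible. Thus $|B|\le t$, and
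\begin{equation}\label{eq:class}
|C_B|\ge k-(t-1)\rho,\qquad|P_B|\le2(t-1)\rho .
\end{equation}
We take the $D$-classes as the clusters. Each cluster $A$ has $|C_A|\ge k/2$.

\subsection*{2) The subclusters}

The partitions of a cluster $A$ into $\rho_j$-classes, for $j=0,\dots,t$, are successively coarser and have between $1$ and $t$ parts. So two consecutive ones coincide, say those for $\rho_j$ and $\rho_{j+1}$ with $j\le t-1$. Put $\rho_A=\rho_j$, and take the $\rho_A$-classes in $A$ as its subclusters. Users in different subclusters of $A$ are at distance more than $5t^2\rho_A$.

\subsection*{3) The symbols that carry corrections}

Each symbol lies in at most $2t$ of the sets $S_a$ and $C_A$. Apply Lemma~\ref{lem:bf} to these sets with $p=4z/k$. As $z\ge2t$, the resulting set $X$ satisfies
\[
|X\cap S_a|\le4z+2t\le5z,\qquad|X\cap C_A|\ge2z-2t\ge z .
\]
This gives (L1). It also lets us choose $Z_A\subseteq X\cap C_A$ of size $2t\rho_A$, which lies between $s$ and $z$. Condition (L2) follows from \eqref{eq:class} and $\rho_A\ge s$.

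Finally, let $B$ be a subcluster of $A$, and let $b\in B$. For any user $a$,
\[
|C_B\setminus S_a|\ge d(a,b)-|S_b\setminus C_B|\ge d(a,b)-t\rho_A .
\]
If $a\in A\setminus B$, this is at least $4t^2\rho_A=2t|Z_A|$. If $a\notin A$, it is at least $D-z\ge11tz^2$. So (L3) and (L4) hold, and Theorem~\ref{thm:main} is proved.

\begin{remark}
The proof uses the size of the alphabet only to obtain MDS codes of length at most $2t^2D=t^{O(t)}$. We do not give a numerical value for $q_0(t)$. For $t\ge3$, a $(t+1)$-clique requires $t-1$ mutually orthogonal Latin squares, so $q_0(t)\ge t$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:far}}

Take $s=z=30t$. Then \eqref{eq:sz} holds, because $150^4<2^{30}$ and $t\le2^{t-1}$. Let each user be a cluster and a subcluster by itself. Since $k\ge10^4t^3$, Lemma~\ref{lem:bf} with $p=4z/k$ gives a set $X$ with $z\le|X\cap S_a|\le5z$ for all $a$. Choose $Z_{\{a\}}\subseteq X\cap S_a$ of size $z$.

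Condition (L1) holds by the choice of $X$, (L2) holds because $P_B=\emptyset$, and (L3) is vacuous. Condition (L4) holds because $11tz^2=9900t^3$.

Each code $M_B$ is now the whole space $Q^{Z_A}$, which exists for every $q$. So Proposition~\ref{prop:decode} gives a labelling. If $Q$ is a field, we take each $\gamma_B$ to be a linear isomorphism, and the labelling is linear. Proposition~\ref{prop:label} completes the proof.

\section{Proofs of Theorem~\ref{thm:brooks} and Corollary~\ref{cor:three}}\label{sec:brooks}

Let $F$ be a field of order $q$. A linear labelling assigns a vector of $F^k$ to each symbol so that the vectors of each $S_a$ span $F^k$.

\subsection{The Converse}

A $(q+2)$-clique requires $q+2$ pairwise independent vectors in $F^2$. This is impossible, as $F^2$ has only $q+1$ one-dimensional subspaces.

\subsection{Achievability}

The cases $k\le1$ are trivial. The case $k=2$ reduces to Brooks' theorem. For $k\ge3$ we borrow the plan of Lov\'asz's proof of that theorem~\cite{lovasz}: fix a few values in advance, and then proceed greedily. We first identify when a greedy step can fail.

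\begin{lemma}\label{lem:cover}
Suppose that proper subspaces $H_0,\dots,H_r$ cover $F^k$, where $r\le q$. Then $r=q$, every $H_i$ is a hyperplane, and a vector lying in two of them lies in all of them.
\end{lemma}

\begin{IEEEproof}
Let $H\supseteq H_0$ be a hyperplane. For $i\ge1$,
\[
|H_i\setminus H|\le(1-1/q)|H_i|\le|F^k\setminus H|/q .
\]
So $r=q$, the subspaces $H_1,\dots,H_q$ are hyperplanes, and the sets $H_i\setminus H$ are disjoint. Any of the subspaces can play the role of $H_0$. Hence $H_0=H$, and the last assertion follows.
\end{IEEEproof}

Consider a family of sets of size at most $k$, with each element in at most $q+1$ sets. Two elements are \emph{adjacent} if they lie in a common set. An element is \emph{loose} if it lies in at most $q$ sets, or in a set of size less than $k$. An assignment of vectors of $F^k$ to some of the elements is \emph{valid} if the assigned vectors in each set are linearly independent.

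\begin{lemma}\label{lem:greedy}
A valid assignment extends to all the elements if every connected component of the unassigned elements contains a loose element.
\end{lemma}

\begin{IEEEproof}
Process each component in order of decreasing distance from a chosen loose element. For each set containing the current element, its vector must avoid the span of the vectors already assigned in that set. These spans are proper subspaces. The current element is loose or is adjacent to an unassigned element. So either there are at most $q$ spans, or one of them has dimension at most $k-2$. By Lemma~\ref{lem:cover}, they do not cover $F^k$.
\end{IEEEproof}

\subsection*{1) The case $k\ge3$}

After trimming, we must show that every family of $k$-sets with each element in at most $q+1$ sets has a complete valid assignment. Let $\mathcal H$ be a counterexample with the fewest sets, and let $V$ be their union. Then $V$ is connected. By Lemma~\ref{lem:greedy}, every element lies in exactly $q+1\ge3$ sets.

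\emph{Claim: if $\mathcal H$ is split into two subfamilies of at least two sets each, then more than $k$ elements occur in both.} Otherwise, pad the common elements with new ones to form a $k$-set $S^*$, and add $S^*$ to each subfamily. Each resulting family has fewer sets than $\mathcal H$, and each element still lies in at most $q+1$ sets. So both families have complete valid assignments. Applying an automorphism of $F^k$ to one assignment makes the two agree on $S^*$. Together they give a valid assignment for $\mathcal H$, a contradiction.

Now let $S,S',S''$ be distinct sets containing an element $v$. Form $\mathcal H'$ by deleting $v$ from every set except $S''$. The elements of $(S\cup S')\setminus\{v\}$ are loose in $\mathcal H'$. We will obtain, for a suitable choice of $v,S,S',S''$,
\begin{itemize}
\item[($*$)] a complete valid assignment for $\mathcal H'$ in which the vector of $v$ lies in the spans of both $S\setminus\{v\}$ and $S'\setminus\{v\}$.
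\end{itemize}
This gives a contradiction. Indeed, the vector of $v$ is outside the span of $S''\setminus\{v\}$, so it lies in two but not all of the $q+1$ spans that $v$ must avoid in $\mathcal H$. By Lemma~\ref{lem:cover}, those spans do not cover $F^k$. Reassigning $v$ then gives a valid assignment for $\mathcal H$.

\emph{Case 1: for some $v,S,S',S''$, there are $u\in S\setminus S''$ and $u'\in S'\setminus S''$ that are equal or nonadjacent.} Give $v$, $u$, and $u'$ the same nonzero vector. This is valid in $\mathcal H'$.

Suppose that a component $K$ of $V\setminus\{v,u,u'\}$ misses $S\cup S'$. At least three sets of $\mathcal H$ meet $K$, and at least two do not. Only $v$, $u$, and $u'$ can occur in sets of both kinds. This contradicts the claim, as $k\ge3$. So every component contains a loose element, and Lemma~\ref{lem:greedy} gives ($*$).

\emph{Case 2: there is no such choice.} Let $C(v)$ be the intersection of all the sets containing $v$. All elements lie in equally many sets, so $C(v)$ consists of the elements that lie in exactly the same sets as $v$. These classes partition $V$.

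Since the choice $u=u'$ is unavailable, any two sets containing $v$ intersect exactly in $C(v)$. Since nonadjacent $u,u'$ are unavailable, any two elements adjacent to $v$ are adjacent to each other. As $V$ is connected, any two of its elements are adjacent. It follows that
\[
|V|=|C(v)|+(q+1)\big(k-|C(v)|\big),
\]
so all classes have the same size $c$. The sets containing $v$ are distinct, so each is a union of at least two classes. Hence $c\le k/2$.

Take any $v,S,S',S''$, and choose
\[
u\in S\setminus C(v),\quad u'\in S'\setminus C(v),\quad w\in S\setminus(C(u)\cup\{v\}).
\]
The element $w$ exists because $k-c\ge k/2>1$. Only $S$ contains both $u$ and $w$, so no set contains all of $u,w,u'$. Also, $S''$ contains neither $u$ nor $u'$.

Give $u$ and $w$ independent vectors $e_1$ and $e_2$, and give both $u'$ and $v$ the vector $e_1+e_2$. By the preceding observations, this is valid in $\mathcal H'$. The unassigned elements are pairwise adjacent. They include a loose element, since $|S\cup S'|=2k-c\ge3k/2>4$. Lemma~\ref{lem:greedy} again gives ($*$).

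\subsection*{2) The case $k=2$}

Choose a pair from each $S_a$. The pairs form a graph of maximum degree at most $q+1$. Make the choice so that this graph has as few copies of the complete graph $K_{q+2}$ as possible.

Suppose that it has a copy. The copy is a component, and each of its vertices is known only to the $q+1$ users that supply the edges at that vertex. The pattern has no $(q+2)$-clique, so some edge $\{x,y\}$ of the copy comes from a user that knows a third symbol $w$. This $w$ must lie outside the copy. Replacing $\{x,y\}$ by $\{x,w\}$ destroys the copy. It creates no new one, because $\{x,w\}$ is a bridge. This contradicts our choice.

So the graph contains no $K_{q+2}$. Brooks' theorem~\cite{brooks} states that, for $\Delta\ge3$, a graph of maximum degree at most $\Delta$ with no $K_{\Delta+1}$ is $\Delta$-colourable. Take $\Delta=q+1$, and assign pairwise independent vectors of $F^2$ to the colours. This proves Theorem~\ref{thm:brooks}.

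\subsection{Proof of Corollary~\ref{cor:three}}

Suppose that the pattern has no $(t+1)$-clique, and hence no larger clique. Theorem~\ref{thm:brooks} gives a labelling for each of the given prime-power factors of $q$. Their product is a labelling for $q$.

Suppose instead that it has a $(t+1)$-clique, so that $k=2$. Any labelling restricts on the clique to a $(t+1,2)$ MDS code. Conversely, such a code gives a labelling by Lemma~\ref{lem:colour}. A $(t+1,2)$ MDS code is equivalent to $t-1$ mutually orthogonal Latin squares.

For $t=3$, every $q\ge2$ satisfies the hypothesis. Two orthogonal Latin squares of order $q\ge2$ exist if and only if $q\notin\{2,6\}$~\cite{tarry,bsp}. This proves the corollary.

\section{Conclusions}

When each symbol is known to at most $t$ users, all but finitely many alphabet sizes admit an optimal one-shot coding function for every number of users and all message lengths. The construction is linear apart from corrections that come from MDS codes of bounded length. For $t=3$, the exceptional sizes and patterns are determined completely. For general $t$, the growth of the best threshold $q_0(t)$ remains open.

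\appendices

\section{Earlier Constructions Do Not Give a Threshold Depending Only on $t$}

Fix $k\ge2$. Take six users, $k-2$ symbols known to all of them, and four further symbols, of which each user knows a different pair. This pattern has six-wise sharing.

Let $q\equiv2\pmod4$, and suppose that an optimal $\boldsymbol f$ is a group homomorphism. This includes functions made of sums of symbols, as in~\cite{ojk}, and products of linear functions over fields. The words of the kernel that vanish on the common symbols form a $(4,2)$ MDS code that is a subgroup of $Q^4$. Its Sylow $2$-subgroup is a binary $(4,2)$ MDS code, which does not exist. So no such $\boldsymbol f$ is optimal. In particular, the separation in Theorem~\ref{thm:far} cannot be replaced by a lower bound on $k$.

Any two of the $k+2$ symbols are known to a common user. The colouring construction therefore needs an MDS code of dimension $k$ and length at least $k+2$, and hence one of length exactly $k+2$. That code has minimum distance three. The sphere-packing bound gives $1+(k+2)(q-1)\le q^2$, that is, $q\ge k+1$.

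Thus neither construction applies when $q\equiv2\pmod4$ and $q\le k$. For $q>6$, this particular pattern is easily solved by using orthogonal Latin squares on the four symbols alone. The construction of Section~\ref{sec:construction} allows such local solutions to be combined when the symbols involved also belong to other users.

\begin{thebibliography}{99}

\bibitem{ojk}
L.~Ong, S.~J. Johnson, and C.~M. Kellett, ``Optimal coding functions for pairwise message sharing on finite-field multi-way relay channels,'' arXiv:1301.4730.

\bibitem{ghls}
M.~Gonen, I.~Haviv, M.~Langberg, and A.~Sprintson, ``Minimizing the alphabet size of erasure codes with restricted decoding sets,'' arXiv:2005.06947.

\bibitem{jaggi}
S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, pp. 1973--1982, 2005.

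\bibitem{sung}
C.~W. Sung, L.~Huang, H.~Y. Kwan, and K.~W. Shum, ``Linear network code for erasure broadcast channel with feedback: Complexity and algorithms,'' arXiv:1205.5324.

\bibitem{ces}
S.~Chowla, P.~Erd\H{o}s, and E.~G. Straus, ``On the maximal number of pairwise orthogonal Latin squares of a given order,'' \emph{Canad. J. Math.}, vol.~12, pp. 204--208, 1960.

\bibitem{blanchard}
J.~L. Blanchard, ``A construction for orthogonal arrays with strength $t\ge3$,'' \emph{Discrete Math.}, vol.~137, pp. 35--44, 1995.

\bibitem{keevash}
P.~Keevash, ``The existence of designs II,'' arXiv:1802.05900.

\bibitem{lehman}
A.~Rasala Lehman and E.~Lehman, ``Complexity classification of network information flow problems,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2004, pp. 142--150.

\bibitem{dfz}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Linearity and solvability in multicast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, pp. 2243--2256, 2004.

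\bibitem{el}
P.~Erd\H{o}s and L.~Lov\'asz, ``Problems and results on 3-chromatic hypergraphs and some related questions,'' in \emph{Infinite and Finite Sets}. North-Holland, 1975, pp. 609--627.

\bibitem{bf}
J.~Beck and T.~Fiala, ``\,`Integer-making' theorems,'' \emph{Discrete Appl. Math.}, vol.~3, pp. 1--8, 1981.

\bibitem{lovasz}
L.~Lov\'asz, ``Three short proofs in graph theory,'' \emph{J. Combin. Theory Ser. B}, vol.~19, pp. 269--271, 1975.

\bibitem{brooks}
R.~L. Brooks, ``On colouring the nodes of a network,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~37, pp. 194--197, 1941.

\bibitem{tarry}
G.~Tarry, ``Le probl\`eme des 36 officiers,'' \emph{C. R. Assoc. Fr. Av. Sci.}, vol.~29, part~2, pp. 170--203, 1901.

\bibitem{bsp}
R.~C. Bose, S.~S. Shrikhande, and E.~T. Parker, ``Further results on the construction of mutually orthogonal Latin squares and the falsity of Euler's conjecture,'' \emph{Canad. J. Math.}, vol.~12, pp. 189--203, 1960.

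\end{thebibliography}

\end{document}
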